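# A Short Proof of the Region Theorem for Integrated Periodic Timetabling and Passenger Routing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Löbel and Lindner showed that, for fixed periodic offsets, shortest passenger routes subdivide the feasible periodic tensions into polyhedral regions, each determined by the first and last events of the journeys. They deduced that the total travel time can be minimized over a given region in polynomial time. We prove both statements from one observation: a non-empty region is the set of minimizers of a function that can be written down from those first and last events. The proof needs no auxiliary arc costs, no invariance lemma for shortest paths, and no choice of representative paths. For rational data and real-valued event times, two linear programs then solve the problem on the region without a preliminary shortest path computation.

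**Keywords and phrases** Periodic Timetabling, Passenger Routing, Polyhedral Subdivisions, Linear Programming

## 1 Introduction

A public transport timetable is judged by the journeys it offers, and passengers revise their journeys when the timetable changes. The problem of *Integrated Periodic Timetabling and Passenger Routing* (TimPass) accounts for this by combining periodic event scheduling [10] with shortest path routing. It is then natural to ask on which sets of timetables one routing remains optimal.

Two geometric decompositions bear on this question. The feasible vectors of activity durations, called periodic tensions, split into *polytropes* according to their integer offsets [2]. Independently, shortest paths with variable arc lengths give rise to a polyhedral subdivision [3]. Löbel and Lindner [5] combined the two. Their main theorem states that, inside a polytrope, a region of this subdivision is determined by the first departure and the last arrival of the journey [5, Theorem 12]. Its principal consequence is that TimPass is polynomial-time solvable on a region specified by these two events for each origin-destination pair [5, Corollary 14].

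The argument in [5] is the only one known to us. It introduces auxiliary arc costs built from the offsets and proves that they give the same shortest paths between events as the true costs. It then sorts the paths by their first and last events, selects an optimal representative from each class, and compares the representatives. The algorithm computes such representatives and sets up a linear program from their passenger loads.

We give a proof without these steps. Add up the last arrival times, subtract the first departure times, and subtract the shortest travel times. Up to a constant, the result is the total detour of *any* routing with those first and last events. A detour is non-negative, and it vanishes exactly where the routing is shortest. Hence a non-empty region is the set of minimizers of a function in which the interior of the routes does not appear (Theorem 5). The same formula is the algorithm: for rational data, minimize this function by linear programming, and break ties by total travel time (Corollary 6).

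The tools are classical. As in [5], event times cancel along a path. Schmidt and Schöbel used this earlier for aperiodic timetabling with prescribed first and last events [7, 8]. Recovering a linear piece of a concave function from its slope is standard convex analysis [6, Section 23]. Expressing distances by node potentials is also standard [9, Section 8.2], and is the usual way to handle variable arc lengths in inverse optimization [1]. Our contribution is the proof obtained by combining them. Apart from Dijkstra's algorithm, the only result we use without proof is that one can, in polynomial time, find an optimal solution of a rational linear program or detect that there is none [4].

Section 2 fixes the model. Section 3 contains an example and the proofs, and Section 4 concludes.

## 2 Problem Modeling

We work in the model of [5].

### 2.1 Extended Event-Activity Networks

An *extended event-activity network* is a finite digraph $G=(V,A)$ whose vertices are *source cells*, *target cells*, and a set $E$ of departure and arrival *events*. An *access activity* leads from a source cell to a departure event, or from an arrival event to a target cell. The remaining activities join two events and form the set $A_0$. Some of them are *transfers*.

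Passengers may use the activities in a set $A_{\mathrm{pass}}\subseteq A$, and all paths below are simple directed paths in $(V,A_{\mathrm{pass}})$. An *OD pair* $(s,t)$ consists of a source cell and a target cell joined by at least one path. An $s$-$t$-path has a *first event* in the out-neighborhood $N^+(s)$ and a *last event* in the in-neighborhood $N^-(t)$. Between these two events it uses only activities of $A_0$.

### 2.2 The TimPass Problem

▶ **Definition 1** (TimPass). *An instance consists of a network as above, a period $T\in\mathbb N$, a transfer penalty $\rho\ge0$, bounds $0\le \ell_a\le u_a$ for $a\in A$, and demands $d_{st}\ge0$ for the OD pairs. A vector $x\in\prod_{a\in A_0}[\ell_a,u_a]$ is a* periodic tension *if some timetable $\pi\in[0,T)^E$ satisfies $x_a\equiv\pi_j-\pi_i \pmod T$ for all $a=(i,j)\in A_0$. It defines the non-negative costs*

$$c^x_a:=\begin{cases}\ell_a&\text{if $a$ is an access activity},\\ x_a+\rho&\text{if $a$ is a transfer},\\ x_a&\text{otherwise}.\end{cases}$$

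*Let $\tau_{st}(x)$ be the least cost $c^x(p)$ of an $s$-$t$-path $p$.* TimPass *asks for a periodic tension, with its timetable, that minimizes the* total travel time $\sum_{(s,t)}d_{st}\tau_{st}(x)$.

As in [5, Definition 2], event times are real numbers.

▶ **Definition 2** (Polytrope [2, 5]). *Fix $z\in\mathbb Z^{A_0}$. For $\pi\in\mathbb R^E$ and $a=(i,j)\in A_0$, put $x(\pi)_a:=\pi_j-\pi_i+Tz_a$. Let*

$$\Pi:=\{\pi\in\mathbb R^E\mid \ell_a\le x(\pi)_a\le u_a\text{ for all }a\in A_0\}.$$

*The* polytrope *of $z$ is $R(z):=\{x(\pi)\mid\pi\in\Pi\}$.*

The set $R(z)$ is a polytope, being the intersection of a box with an affine subspace. Reducing $\pi\in\Pi$ modulo $T$ gives a timetable for the tension $x(\pi)$.

## 3 Shortest Path Regions as Sets of Minimizers

### 3.1 An Introductory Example

▶ **Example 3** (Two trips). Let $T=10$ and $z=0$. There are two driving activities, $a=(1,2)$ with bounds $[1,3]$ and $b=(3,4)$ with bounds $[2,2]$. Access activities of length zero connect a source $s$ to the events $1$ and $3$, a source $s'$ to the event $1$, and the events $2$ and $4$ to a target $t$. One passenger travels from each source to $t$. The polytrope is the segment $1\le x_a\le3$, and the total travel time is $\min\{x_a,2\}+x_a$.

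Send the passenger from $s$ along $b$ and the other along $a$. Arrival times minus departure times minus shortest travel times give

$$(\pi_4-\pi_3)+(\pi_2-\pi_1)-\bigl(\min\{x_a,2\}+x_a\bigr)=\max\{2-x_a,0\}.$$

This is minimal precisely for $x_a\in[2,3]$, which is where the chosen routes are shortest. Among these minimizers, $x_a=2$ has the least total travel time.

### 3.2 Theoretic Results

Fix $z$ and a set $K$ of OD pairs. Sums over $(s,t)$ now range over $K$.

▶ **Definition 4** (Routings, Labels, Regions). *A* routing *$P$ consists of an $s$-$t$-path $p_{st}$ for each $(s,t)\in K$. Its* label *is the list $\lambda=(v_{st},w_{st})_{(s,t)\in K}$ of the first and last events of these paths. Put*

$$c^x(P):=\sum_{(s,t)}c^x(p_{st}),\qquad \tau(x):=\sum_{(s,t)}\tau_{st}(x),\qquad L_\lambda(\pi):=\sum_{(s,t)}(\pi_{w_{st}}-\pi_{v_{st}}).$$

*The* region *of $P$ is $C(P):=\{x\in R(z)\mid c^x(P)=\tau(x)\}$.*

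Thus $\tau(x)=\min_P c^x(P)$, and $C(P)$ consists of the tensions in $R(z)$ at which all paths of $P$ are shortest. In the notation of [5], this is $R(z)\cap\bigcap_{(s,t)}S_{s,t}(p_{st})$.

By a *polyhedral subdivision* of $R(z)$ we mean a finite family of polytopes with union $R(z)$, any two of which meet in a common, possibly empty, face.

▶ **Theorem 5.** *The regions form a polyhedral subdivision of $R(z)$. If $P$ has label $\lambda$ and $C(P)\neq\emptyset$, then for every $\pi\in\Pi$,*

$$x(\pi)\in C(P)\quad\Longleftrightarrow\quad \pi\text{ minimizes } L_\lambda(\pi)-\tau(x(\pi))\text{ over }\Pi. \tag{1}$$

*In particular, a non-empty region is determined by its label.*

**Proof.** The times of intermediate events cancel along each path, so $c^{x(\pi)}(P)-L_\lambda(\pi)$ does not depend on $\pi$. The function in (1) therefore has the same minimizers as $c^{x(\pi)}(P)-\tau(x(\pi))$. The latter is non-negative and vanishes exactly when $x(\pi)\in C(P)$. Since $C(P)\ne\emptyset$, it does vanish somewhere, which proves (1).

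Each region $C(P)$ is cut out of $R(z)$ by the finitely many linear inequalities $c^x(P)\le c^x(P')$, one for each routing $P'$. Turning such an inequality into an equation gives $C(P)\cap C(P')$, which is hence a face of $C(P)$ and, by symmetry, of $C(P')$. The regions cover $R(z)$ because every tension has a shortest routing. ◀

For $K=\{(s,t)\}$, every maximal region is thus parametrized by a pair $(v,w)\in N^+(s)\times N^-(t)$. It equals $R(z)\cap S_{s,t}(p)$ for a shortest path $p$ through $(s,v)$ and $(w,t)$. This is [5, Theorem 12]. When $K$ contains all OD pairs, we obtain the common refinement of these subdivisions, and the next statement gives [5, Corollary 14].

▶ **Corollary 6.** *Let the data be rational, and let $K$ contain all OD pairs of positive demand. Given $z$ and the label $\lambda$ of a non-empty region $C$, TimPass restricted to $x\in C$ can be solved in polynomial time.*

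**Proof.** Consider the following linear program in the variables $\pi\in\mathbb R^E$ and $y^{st}\in\mathbb R^V$, $(s,t)\in K$:

$$
\begin{aligned}
\text{Minimize}\quad & L_\lambda(\pi)-\sum_{(s,t)}y^{st}_t\\
\text{subject to}\quad & y^{st}_j-y^{st}_i\le c^{x(\pi)}_a, && a=(i,j)\in A_{\mathrm{pass}},\ (s,t)\in K,\\
& y^{st}_s=0, && (s,t)\in K,\\
& \pi\in\Pi .
\end{aligned}\tag{2}
$$

For fixed $\pi\in\Pi$ and $x=x(\pi)$, the largest feasible value of $y^{st}_t$ is $\tau_{st}(x)$. Indeed, summing the constraints along a shortest path gives this upper bound. As $c^x\ge0$, it is attained by the feasible choice $y^{st}_i=\min\{\operatorname{dist}_{c^x}(s,i),\tau_{st}(x)\}$.

By (1), the optimal solutions of (2) are therefore exactly the feasible points with $x(\pi)\in C$ and $y^{st}_t=\tau_{st}(x(\pi))$ for all $(s,t)\in K$. Solve (2), add the equation fixing its objective at the optimal value, and minimize $\sum_{(s,t)}d_{st}y^{st}_t$. This minimizes the total travel time over $C$. Both linear programs have polynomial encoding length. ◀

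The result for a single OD pair [5, Corollary 13] follows as well.

▶ **Corollary 7.** *Let the data be rational, let $R(z)\ne\emptyset$, and let $(s,t)$ be an OD pair. A tension $x\in R(z)$ and an $s$-$t$-path $p$ that jointly minimize $c^x(p)$ can be found in polynomial time.*

**Proof.** Take $K=\{(s,t)\}$, with demand one for this pair and zero for all others. Run the two linear programs for each $\lambda\in N^+(s)\times N^-(t)$, skipping $\lambda$ if (2) has no optimum. Whatever $\lambda$ is, an optimal solution of (2) has $y^{st}_t=\tau_{st}(x(\pi))$. So each remaining run returns a tension in $R(z)$ together with its true travel time. The best of these is optimal, because the non-empty regions cover $R(z)$ and all their labels are tried. Dijkstra's algorithm then supplies $p$. ◀

▶ Remark 8. The assumption on $\lambda$ in Corollary 6 can be tested in polynomial time. A list $\lambda$ labels a non-empty region if and only if (2) has an optimum and, at the tension returned, each pair in $K$ has a shortest path with the prescribed first and last events. Necessity was shown in the proof of Corollary 6. For sufficiency, those paths form a routing whose region contains the tension. Dijkstra's algorithm checks the condition.

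▶ Remark 9. The linear program in the proof of [5, Corollary 14] minimizes the demand-weighted cost of a fixed routing over all of $R(z)$, without imposing $x\in C$. In Example 3 it returns $x_a=1$, outside the region $[2,3]$. This is harmless for the local search of [5], since the point returned is at least as good as every point of $C$. To obtain the restricted statement by that method, one must also compute representatives of all competing labels and add the inequalities comparing them. Corollary 6 proves the restricted statement directly. The unrestricted program needs no paths either: by the same cancellation of event times, it amounts to minimizing $\sum_{(s,t)}d_{st}(\pi_{w_{st}}-\pi_{v_{st}})$ over $\Pi$.

## 4 Conclusion and Outlook

Formula (1) describes a non-empty shortest path region of a polytrope directly from its first and last events. It gives the parametrization of the regions, for one OD pair or for many, and it is also the first of the two linear programs that optimize over a region.

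The simplification concerns the proof, and we make no claim of a faster algorithm. Program (2) carries a potential for each OD pair and is larger than the program used in [5]. On the other hand, its constraints do not depend on the label, so passing to another region of the same polytrope changes only its objective. Whether this helps in local search remains to be tested.

## References

1. Ravindra K. Ahuja and James B. Orlin. Inverse optimization. *Operations Research*, 49(5):771–783, 2001.
2. Enrico Bortoletto, Niels Lindner, and Berenike Masing. The tropical and zonotopal geometry of periodic timetables. *Discrete & Computational Geometry*, 2024. doi:10.1007/s00454-024-00686-2.
3. Michael Joswig and Benjamin Schröter. Parametric shortest-path algorithms via tropical geometry. *Mathematics of Operations Research*, 47(3):2065–2081, 2022.
4. Leonid G. Khachiyan. A polynomial algorithm in linear programming. *Soviet Mathematics Doklady*, 20:191–194, 1979.
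5. Fabian Löbel and Niels Lindner. A geometric approach to integrated periodic timetabling and passenger routing. In *ATMOS 2025*, volume 137 of *OASIcs*, pages 2:1–2:19, 2025. doi:10.4230/OASIcs.ATMOS.2025.2.
6. R. Tyrrell Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
7. Marie Schmidt and Anita Schöbel. The complexity of integrating routing decisions in public transportation models. In *ATMOS 2010*, volume 14 of *OASIcs*, 2010.
8. Marie Schmidt and Anita Schöbel. Timetabling with passenger routing. *OR Spectrum*, 37(1):75–97, 2015.
9. Alexander Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.
10. Paolo Serafini and Walter Ukovich. A mathematical model for periodic scheduling problems. *SIAM Journal on Discrete Mathematics*, 2(4):550–581, 1989.
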